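# NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMALITY OF FREE SCALAR AUTONOMOUS VARIATIONAL PROBLEMS WITH BOREL INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_a^b f(v,v')\,dt$ among all scalar absolutely continuous functions with prescribed end values, where $f:\mathbb R\times\mathbb R\to[0,+\infty]$ is an arbitrary Borel function. We exclude only the trivial case in which fewer than two trajectories have finite cost.

We show that the infimum equals that of an explicit function of one real variable, the turning point. We then characterize the global minimizers by an optimality condition on their range together with a strengthened DuBois-Reymond inclusion, which has an explicit degenerate alternative for extended-valued $f$. We also give a necessary and sufficient condition for the existence of the minimum. This extends results of Marcelli for nondecreasing trajectories. An application to integrands with only pointwise growth is included.

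## 1. Introduction

This paper concerns the scalar Lagrange problem

$$\text{(P)}\qquad\text{minimize } F(v):=\int_a^b f(v(t),v'(t))\,dt,\qquad v\in\Omega,$$

where $\Omega:=\{v\in W^{1,1}(a,b):v(a)=\alpha,\ v(b)=\beta\}$ and $f:\mathbb R\times\mathbb R\to[0,+\infty]$ is Borel. Since the value $+\infty$ is allowed, pointwise constraints on $(v,v')$ are included. After a reflection we may suppose $\alpha\le\beta$. Our only standing assumption is

$$\text{(H)}\qquad\text{at least two trajectories in }\Omega\text{ have finite cost.}$$

In [17], Marcelli treated nondecreasing trajectories, with $f$ real-valued and $f(\cdot,0)$ lower semicontinuous. Her main result [17, Theorem 7] says that optimality is then equivalent to the DuBois-Reymond inclusion
$$f(v,v')-c\in v'\,\partial f(v,v'),\qquad c\le\min_{s\in[\alpha,\beta]}f(s,0),$$
with $f(v,0)=c$ a.e. on $\{v'=0\}$. She deduced existence criteria under a continuity assumption on $f^{**}$ and a summability assumption.

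Without the monotonicity constraint the inclusion is no longer sufficient (Example 1). As a necessary condition it is known in great generality, through the work of Ambrosio, Ascenzi and Buttazzo [1], Dal Maso and Frankowska [12], Cupini, Guidorzi and Marcelli [9], and Bettiol and Mariconda [2].

The papers closest to ours are [10] and [11]. In [10], Cupini, Guidorzi and Marcelli linked the solvability of free problems with continuous integrand to that of constrained ones. In [11], Cupini and Marcelli proved a monotonicity property of minimizers for possibly discontinuous integrands, and derived a relaxation theorem, a necessary condition, and criteria for existence or nonexistence. Other sufficient conditions for existence were given in [3], [5], [13] for nonconvex integrands, in [6], [8] under slow growth, and in [18] for integrands measurable in the state. As far as we know, the equivalence of [17] has had no counterpart for the general problem (P).

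We provide one here. Put $T:=b-a$ and
$$p_\pm(s,c):=\inf_{z>0}\frac{f(s,\pm z)-c}{z}.$$
For a compact interval $I\supset[\alpha,\beta]$, let $\mu(I)$ be the least cost per unit time of waiting in $I$, at rest or by oscillating, and set
$$W(I):=\sup_{c\le\mu(I)}\Big\{cT+\int_Ip_+(s,c)\,ds+\int_{I\setminus[\alpha,\beta]}p_-(s,c)\,ds\Big\}.$$
Precise definitions are in Section 2. Let $I_r$ be the smallest interval containing $\alpha,\beta,r$. Under (H) alone we prove the following.

- $\inf F=\inf_{r\in\mathbb R}W(I_r)$ (Theorem 5).
- A trajectory of finite cost with range $I$ is a minimizer if and only if $W(I)\le W(I_r)$ for all $r$ and it satisfies either the DuBois-Reymond inclusion with $c\le\mu(I)$, completed by conditions on its stops and on the levels it crosses at least three times, or a degenerate alternative (Theorem 8). The alternative can occur only if $f(\cdot,0)\equiv+\infty$ on $[\alpha,\beta]$.
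- The minimum exists if and only if $r\mapsto W(I_r)$ has a minimum point at which an explicit condition on $T$ holds. In that case some minimizer has finitely many monotone pieces (Theorem 11).

In the setting of [17] the comparison of ranges is void, and Theorem 8 reduces to [17, Theorem 7]. In general the comparison cannot be omitted. Under semicontinuity, convexity at $z=0$ and boundedness of a minimizing sequence, we also obtain existence with a growth condition imposed separately at almost every $s$ (Theorem 12).

Several ingredients are borrowed. The passage to a Bolza problem in the inverse function is that of [17]. Trajectories that turn once and wait at a cheapest level go back to [13], [18], [10], [11], and for the replacement of a stop by oscillations see [5], [3]. The duality based on Lyapunov's theorem is classical [14]. The functions $p_\pm$ are the integrands of the Maupertuis–Jacobi action, and $-\mu(I)$ is an analogue of Mañé's critical value [16]. What we add is an exact accounting, level by level, of all crossings of an arbitrary trajectory, with matching constructions that need no regularity of $f$.

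Section 2 introduces the Bolza problems and computes the infimum. Section 3 deals with optimality and Section 4 with existence. The lemmas are proved in Section 5.

## 2. A family of Bolza problems

Put $J:=[\alpha,\beta]$. We use three classical facts.

**(M)** If $G\subset\mathbb R\times\mathbb R^k$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras, its projection on $\mathbb R$ is measurable and is the domain of a measurable function with graph in $G$ [4, Theorems III.22, III.23]. Thus the pointwise infima below are measurable, and all selections are taken measurable.

**(L)** For $g\in L^1(X;\mathbb R^2)$, with $X$ nonatomic, the range of $A\mapsto\int_Ag$ is convex [7, Chapter 16].

**(A)** If $v\in W^{1,1}(a,b)$, almost every $s$ is a *regular level*. This means that $v^{-1}(s)$ is a finite subset of $(a,b)$ and that $v'$ exists and is nonzero at each of its points, called *crossings*. For measurable $\varphi\ge0$,
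$$\int_{\{v'\ne0\}}\varphi\,dt=\int_{\mathbb R}\sum_{t\in v^{-1}(s)}\frac{\varphi(t)}{|v'(t)|}\,ds.$$
A subset of $\{v'\neq0\}$ is null if and only if its image is null. See [15, Chapter 3].

For $\eta>0$ and $c\in\mathbb R$ put $\ell_\pm(s,\eta):=\eta f(s,\pm1/\eta)$, so that
$$p_\pm(s,c)=\inf_{\eta>0}\big(\ell_\pm(s,\eta)-c\eta\big).$$
Let $O$ be the open set of points near which $p_+(\cdot,-1)$ and $p_-(\cdot,-1)$ are both summable. For a.e. $s\in O$ we have $p_\pm(s,c)<+\infty$ for all $c$, and we set $q:=p_++p_-$ there. Define
$$\kappa(s):=\inf_{\eta,\eta'>0}\frac{\ell_+(s,\eta)+\ell_-(s,\eta')}{\eta+\eta'}=\inf_{z,w>0}\frac{wf(s,z)+zf(s,-w)}{z+w}\tag{1}$$
and, for a compact interval $I$, possibly a point,
$$\mu(I):=\min\Big\{\inf_{s\in I}f(s,0),\ \operatorname*{ess\,inf}_{s\in I\cap O}\kappa(s)\Big\}\in[0,+\infty].\tag{2}$$
The essential infimum over a null set is $+\infty$. Note that $\mu(I)<+\infty$ if $|I\cap O|>0$. The letter $c$ always denotes a real number. By (1),
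$$c\le\mu(I)\ \Longrightarrow\ p_\pm(s,c)\in\mathbb R\ \text{ and }\ q(s,c)\ge0\quad\text{for a.e. }s\in I\cap O.\tag{3}$$

Let $\mathcal I$ be the family of compact intervals containing $J$. For $I\in\mathcal I$ put $I^*:=I\setminus J$ and
$$X_I:=(I\times\{+\})\cup(I^*\times\{-\}),$$
with Lebesgue measure on each part. This set lists the crossings that a trajectory with range $I$ cannot avoid. For $x=(s,\pm)$ write $\ell(x,\eta):=\ell_\pm(s,\eta)$ and $p(x,c):=p_\pm(s,c)$.

We call $I$ *accessible* if $p(\cdot,-1)\in L^1(X_I)$. In that case we put
$$D_I(c):=cT+\int_{X_I}p(x,c)\,dx\in[-\infty,+\infty),\qquad W(I):=\sup_{c\le\mu(I)}D_I(c).\tag{4}$$
The integral is well defined by Lemma 1 below. If $I$ is not accessible, we put $W(I):=+\infty$.

If $I$ is accessible, the interior of $I^*$ lies in $O$. Hence $\mu(I)<+\infty$ whenever $I\ne J$, and by (3)
$$D_I(c)=D_{I'}(c)+\int_{I\setminus I'}q(s,c)\,ds\ge D_{I'}(c)\qquad(I'\in\mathcal I,\ I'\subset I,\ c\le\mu(I)).\tag{5}$$
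Consequently, for $I,I'\in\mathcal I$,
$$I'\subset I,\quad\mu(I')=\mu(I)\ \Longrightarrow\ W(I')\le W(I).\tag{6}$$
Since $I=[r_1,r_2]$ is the union of $I_{r_1}$ and $I_{r_2}$, at least one of these can serve as $I'$ in (6).

A *profile* on $I$ is a measurable $\theta:X_I\to(0,+\infty)$ whose *duration* and *cost*,
$$\tau(\theta):=\int_{X_I}\theta\,dx,\qquad e(\theta):=\int_{X_I}\ell(x,\theta(x))\,dx,$$
are finite. We also put $\tau_J(\theta):=\int_J\theta(s,+)\,ds$.

**Lemma 1.** *An interval $I\in\mathcal I$ is accessible if and only if it carries a profile. In that case:*

i) *the positive part of $p(\cdot,c)$ is summable, and $\int_Yp(x,c)\,dx=\inf_\theta\int_Y(\ell(x,\theta)-c\theta)\,dx$ for every measurable $Y\subset X_I$, the infimum being over profiles. In particular, $D_I(c)=\inf_\theta\{e(\theta)+c(T-\tau(\theta))\}$ is concave in $c$;*

ii) *the set of pairs $(\tau(\theta),e(\theta))$ is convex;*

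iii) *each profile generates an absolutely continuous arc from $\alpha$ to $\beta$ with range $I$, duration $\tau(\theta)$ and cost $e(\theta)$. If $I=I_r$, this arc changes direction at most once.*

Conversely, let $v\in\Omega$ have range $I$. The signs of $v'$ at the crossings of a regular level $s\in I$ alternate. So, for an integer $n(s)\ge0$, there are $n(s)+1$ upward crossings, while the number of downward ones is $n(s)$ if $s\in J$ and $n(s)+1$ if $s\in I^*$. For a.e. $x=(s,\pm)\in X_I$, select a crossing $t$ of $s$ with $\pm v'(t)>0$, and put $\theta(x):=1/|v'(t)|$. We call $\theta$ a *skeleton* of $v$.

**Lemma 2.** *Let $v\in\Omega$ have finite cost, range $I$ and skeleton $\theta$. Then $\theta$ is a profile with $\tau(\theta)\le T$, every regular level crossed in both directions lies in $O$, and*
$$F(v)\ge e(\theta)+c(T-\tau(\theta))\ge D_I(c)\qquad\text{for }c\le\mu(I).\tag{7}$$
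*In particular, $F(v)\ge W(I)$. If $v'>0$ a.e., then $I=J$, $\tau(\theta)=T$ and $e(\theta)=F(v)$. Otherwise $\tau_J(\theta)<T$ and $\mu(I)<+\infty$.*

When $\mu(I)<+\infty$, we associate with $I$ the Bolza problem
$$(\mathrm P_I)\qquad\text{minimize }\tilde F_I(\theta):=e(\theta)+\mu(I)(T-\tau(\theta))\ \text{ over the profiles on $I$ with }\tau_J(\theta)\le T.$$
Only the time spent on $J$ is constrained. This will give a real multiplier for every nonmonotone minimizer.

**Lemma 3.** i) *Let $s_0<s_1$, and let $\eta_\pm$ be positive and summable on $[s_0,s_1]$, with*
$$\int_{s_0}^{\sigma}\big(\ell_+(s,\eta_+)+\ell_-(s,\eta_-)\big)ds\le c\int_{s_0}^{\sigma}(\eta_++\eta_-)\,ds\qquad\text{for all }\sigma\in[s_0,s_1].$$
*Then for every $\delta>0$ there is a closed arc in $[s_0,s_1]$, with finitely many monotone pieces, of duration $\delta$ and cost at most $c\delta$.*

ii) *If $\mu(I)<+\infty$, then $\inf F\le\tilde F_I(\theta)$ for every $\theta$ admissible in $(\mathrm P_I)$.*

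**Lemma 4.** i) *$J$ carries a profile with $\tau(\theta)<T$. If all trajectories of finite cost satisfy $v'>0$ a.e., it also carries one with $\tau(\theta)>T$.*

ii) *Let $m\in[0,+\infty]$. If $m=+\infty$, assume that $J$ carries a profile with $\tau(\theta)>T$. Then, with the convention $\infty\cdot0=0$,*
$$\inf\{e(\theta)+m(T-\tau(\theta)):\theta\text{ a profile on }J,\ \tau(\theta)\le T\}=\max_{c\le m}D_J(c).$$

**Theorem 5.** *We have*
$$\inf F=\inf_{I\in\mathcal I}W(I)=\inf_{r\in\mathbb R}W(I_r).\tag{8}$$
*Moreover, if $I$ is accessible and $\mu(I)<+\infty$, then*
$$\inf F\le\max_{c\le\mu(I)}D_J(c)+\int_{I^*}q(s,\mu(I))\,ds\le W(I).\tag{9}$$

*Proof.* The two infima of $W$ coincide by (6), and they do not exceed $\inf F$ by Lemma 2. It remains to prove $\inf F\le W(I)$ for accessible $I$.

Suppose first that $m:=\mu(I)<+\infty$, and let $\varepsilon>0$. Lemma 4 gives a profile $\theta$ on $J$ with $\tau(\theta)\le T$ and
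$$e(\theta)+m(T-\tau(\theta))\le\max_{c\le m}D_J(c)+\varepsilon.$$
By Lemma 1 i), it extends to a profile on $I$ for which the integral of $\ell(x,\theta)-m\theta$ over $X_I\setminus X_J$ is at most $\int_{I^*}q(s,m)\,ds+\varepsilon$. Lemma 3 ii) now gives the first inequality in (9). The second follows from (5), because $q(s,\cdot)$ is nonincreasing.

Suppose next that $\mu(I)=+\infty$, so that $I=J$. If some profile on $J$ has duration greater than $T$, then by Lemma 4 $W(J)$ is the infimum of the costs of the profiles of duration $T$. These generate trajectories in $\Omega$, and we are done.

Otherwise, by Lemmas 4 and 2, some trajectory $w$ of finite cost has a range $\hat I$ with $\mu(\hat I)<+\infty$. Hence $\hat I\ne J$. We may assume $W(J)<+\infty$. The function
$$E(y):=\inf\{e(\theta):\theta\text{ a profile on }J,\ \tau(\theta)=y\}$$
is proper, convex and nonnegative, and $W(J)=E^{**}(T)$ by Lemma 1. Since $E^{**}$ is the lower semicontinuous envelope of $E$ [19, Theorem 12.2], there are profiles $\theta_n$ on $J$ with $T\ge\tau(\theta_n)\to T$ and $e(\theta_n)\to W(J)$.

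Put $I^\sigma:=(1-\sigma)J+\sigma\hat I$ for $0\le\sigma\le1$, and extend $\theta_n$ to $I^\sigma$ by a fixed skeleton of $w$. The added duration is continuous and strictly increasing in $\sigma$, and it vanishes at $0$. So for large $n$ it equals $T-\tau(\theta_n)$ at some $\sigma_n$, and $\sigma_n\to0$. The added cost then tends to $0$. Lemma 1 iii) gives $\inf F\le W(J)$. □

## 3. Necessary and sufficient conditions for optimality

For $z\ne0$, let $\partial f(s,z)$ be the subdifferential, in the sense of Convex Analysis, of the restriction of $f(s,\cdot)$ to the open half-line containing $z$. It is empty if $f(s,z)=+\infty$. Put
$$\Theta(x,c):=\{\eta>0:\ \ell(x,\eta)-c\eta=p(x,c)\in\mathbb R\}.$$
Directly from the definitions, for $\pm z>0$,
$$f(s,z)-c\in z\,\partial f(s,z)\iff1/|z|\in\Theta((s,\pm),c).\tag{10}$$
A *$c$-profile* is a profile with $\theta(x)\in\Theta(x,c)$ a.e. It satisfies $e(\theta)+c(T-\tau(\theta))=D_I(c)$.

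We say that $v\in\Omega$, with range $I$, satisfies **(DBR)** with constant $c$ if $c\le\mu(I)$ and

$(\mathrm{DBR})_1$ $\quad f(v,v')-c\in v'\,\partial f(v,v')$ a.e. on $\{v'\ne0\}$;

$(\mathrm{DBR})_2$ $\quad f(v,0)=c$ a.e. on $\{v'=0\}$;

$(\mathrm{DBR})_3$ $\quad q(s,c)=0$ for a.e. $s$ such that $v^{-1}(s)$ has at least three points.

**Lemma 6.** *Let $v\in\Omega$ have finite cost and range $I$, and let $c\le\mu(I)$. Then $F(v)=D_I(c)$ if and only if $v$ satisfies* (DBR) *with constant $c$. In that case every skeleton of $v$ is a $c$-profile.*

The degenerate alternative describes the slowest possible motion and corresponds formally to $c=+\infty$:

**(S)** $\mu(J)=+\infty$ and, for a.e. $t$, $v'(t)$ is the least $z>0$ with $f(v(t),z)<+\infty$, and $f(v(t),\cdot)$ is lower semicontinuous at $v'(t)$.

**Lemma 7.** *Let $\mu(J)=+\infty$ and $W(J)<+\infty$. Suppose that $z(s):=\min\{z>0:f(s,z)<+\infty\}$ exists for a.e. $s\in J$ and that $\int_Jds/z(s)=T$. Then*
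$$\int_J\frac{f(s,z(s))}{z(s)}\,ds=W(J)$$
*if and only if $f(s,\cdot)$ is lower semicontinuous at $z(s)$ for a.e. $s\in J$.*

We can now prove our main result.

**Theorem 8.** *Let $f:\mathbb R\times\mathbb R\to[0,+\infty]$ be Borel and assume* (H). *A trajectory $v\in\Omega$ with finite cost and range $I$ is a minimizer for* (P) *if and only if*
$$W(I)\le W(I_r)\quad\text{for every }r\in\mathbb R\tag{11}$$
*and $v$ satisfies either* (DBR), *with some constant $c$, or* (S).

*Moreover, if $v$ is a minimizer and $|\{v'\le0\}|>0$, then $\mu(I)$ is finite and* (DBR) *holds with $c=\mu(I)$.*

*Proof.* (*Necessity*). Theorem 5 and Lemma 2 give $\inf F\le W(I)\le F(v)=\inf F$. Hence $F(v)=W(I)$, and (11) holds. Let $\theta$ be a skeleton of $v$.

• *First case: $|\{v'\le0\}|>0$.* By Lemma 2, $m:=\mu(I)<+\infty$, $\tau_J(\theta)<T$ and $F(v)\ge\tilde F_I(\theta)$. Lemma 3 ii) then shows that $F(v)=\tilde F_I(\theta)$ and that $\theta$ solves $(\mathrm P_I)$.

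Suppose that $\theta$ is not an $m$-profile. On a set of positive measure we can select $\eta(x)$ with
$$\ell(x,\eta)-m\eta<\ell(x,\theta)-m\theta.$$
Replace $\theta$ by $\eta$ on a subset of positive measure where $\eta$ and $\ell(x,\eta)$ are bounded, chosen so small that $\tau_J$ stays below $T$. This lowers $\tilde F_I$, a contradiction. Thus $F(v)=\tilde F_I(\theta)=D_I(m)$, and Lemma 6 gives (DBR) with $c=m$.

• *Second case: $v'>0$ a.e.* Now $I=J$ and $\tau(\theta)=T$. If $\mu(J)<+\infty$, or if some profile on $J$ has duration greater than $T$, then Lemma 4 gives $W(J)=D_J(c)$ for some $c\le\mu(J)$. Lemma 6 again yields (DBR).

In the remaining situation, $\mu(J)=+\infty$ and $\theta$ has maximal duration. Then, for a.e. $x$, $\theta(x)$ is the largest $\eta$ with $\ell(x,\eta)<+\infty$, since otherwise a replacement as above would increase the duration. As $e(\theta)=F(v)=W(J)$, Lemma 7 and (A) give (S).

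(*Sufficiency*). Under (DBR), Lemma 6 gives $F(v)=D_I(c)\le W(I)$. Under (S), Lemmas 2 and 7 give $F(v)=W(J)=W(I)$. In both cases (11) and (8) yield $F(v)\le\inf F$. □

For a trajectory that stays between its end values, (11) takes a simpler form.

**Corollary 9.** *Let $v\in\Omega$ have finite cost and range $J$, and satisfy* (DBR) *with constant $c$. Then $v$ is a minimizer if and only if*
$$F(v)\le\mu_rT+\int_Jp_+(s,\mu_r)\,ds+\int_{I_r^*}q(s,\mu_r)\,ds\tag{12}$$
*for every $r$ such that $I_r$ is accessible and $\mu_r:=\mu(I_r)<c$.*

*Proof.* The right side of (12) is $D_{I_r}(\mu_r)\le W(I_r)$. If instead $I_r$ is accessible and $\mu_r\ge c$, then (5) gives $W(I_r)\ge D_J(c)=F(v)$. So (12) is sufficient, by (8).

By (7) and Lemma 6, the concave function $D_J$ attains its maximum over $(-\infty,c]$ at $c$, so it is nondecreasing there. For $\mu_r<c$, (9) therefore gives $\inf F\le D_{I_r}(\mu_r)$. This proves necessity. □

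*Remark 1.* The problem of [17] is obtained by setting $f=+\infty$ outside $J\times[0,+\infty)$. Then $O=\emptyset$, $\mu(J)=\min_Jf(\cdot,0)<+\infty$, and $J$ is the only accessible interval. Conditions (11) and $(\mathrm{DBR})_3$ hold automatically and (S) is impossible, so we recover [17, Theorem 7]. For $\alpha<\beta$, (H) holds there as soon as one trajectory has finite cost: halve its skeleton on a small set where the new cost density is bounded, and stop at any level for the remaining time.

*Remark 2.* By Lemmas 2 and 6, (DBR) alone makes $v$ optimal among the trajectories with the same range. By (2) and (3), for a.e. $t$ with $v'(t)\ne0$ and $v(t)\in O$, the line in $(\mathrm{DBR})_1$ supports $f(v(t),\cdot)$ on all of $\mathbb R$. If $f$ is locally bounded, then $O=\mathbb R$ and every $I\in\mathcal I$ is accessible.

The following examples show that (11), the set $O$ and the alternative (S) are all needed.

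**Example 1.** Let $f(s,z)=z^2+g(s)$, with $g=1$ on $(-\infty,1)$ and $g=0$ on $[1,+\infty)$, and let $\alpha=\beta=0$. Then $p_\pm(s,c)=2\sqrt{g(s)-c}$ for $c\le g(s)$. The trajectory $v\equiv0$ satisfies (DBR) with $c=1$ for every $T$. We have $\mu_r<1$ exactly for $r\ge1$, and then (12) reads $T\le4$. So $v\equiv0$ is optimal if and only if $T\le4$.

**Example 2.** Let $K\subset J=[0,1]$ be compact, nowhere dense and of positive measure. Put $f(s,z)=(z-1)^2$ for $z\ge0$, $f(s,-1)=0$ for $s\in K$, and $f=+\infty$ elsewhere. Then $O=\emptyset$, $\mu(J)=1$, and only $J$ is accessible. On $[a,b]=[0,2]$, the function $v(t)=t/2$ satisfies (DBR) with the unique constant $c=3/4$ and is a minimizer. Yet $\kappa=0$ on $K$, so $I\cap O$ cannot be replaced by $I$ in (2).

**Example 3.** Let $[a,b]=J=[0,1]$. Put $f(s,z)=2-\sqrt{z-1}$ on $J\times[1,2]$, $f(s,\pm1)=3/\sqrt{s-1}$ for $s>1$, and $f=+\infty$ elsewhere. Condition (H) holds. A trajectory of finite cost reaches $1$ at some time $1-\delta$ and then stays in $[1,1+\delta]$. By the Cauchy–Schwarz inequality the first part costs at least $2(1-\delta)-\sqrt\delta$, and the second costs at least $3\sqrt\delta$. Hence $v(t)=t$, of cost $2$, is a minimizer. It satisfies (S) but not (DBR), because $\partial f(s,1)=\emptyset$ on $J$.

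## 4. Necessary and sufficient condition for the existence of the minimum

For accessible $I$, let $\mathcal T(I,c)$ be the set of durations of the $c$-profiles on $I$. It is determined by the functions $\theta^-(x):=\inf\Theta(x,c)$ and $\theta^+(x):=\sup\Theta(x,c)$.

**Lemma 10.** *Let $I$ be accessible. Every summable selection of $\Theta(\cdot,c)$ on $X_I$ is a $c$-profile. The set $\mathcal T(I,c)$ is nonempty if and only if $\Theta(x,c)\ne\emptyset$ a.e. and $\theta^-\in L^1(X_I)$. It is then an interval with endpoints $\int_{X_I}\theta^-$ and $\int_{X_I}\theta^+$. A finite endpoint belongs to it if and only if the corresponding function $\theta^\pm$ is a.e. a selection of $\Theta(\cdot,c)$.*

We say that $\mu(I)$ is *attained* if it is finite and one of the following holds:

- $f(s,0)=\mu(I)$ for some $s\in I$;
- on some nondegenerate interval $U\subset I\cap O$ we have $q(s,\mu(I))=0$ a.e., and both multifunctions $s\mapsto\Theta((s,\pm),\mu(I))$ have summable selections on $U$.

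**Theorem 11.** *Let $f:\mathbb R\times\mathbb R\to[0,+\infty]$ be Borel and assume* (H). *Problem* (P) *is solvable if and only if $r\mapsto W(I_r)$ has a minimum point for which $I=I_r$ satisfies one of the following conditions:*

$(\mathrm E)_1$ *$T\in\mathcal T(I,c)$ for some $c\le\mu(I)$;*

$(\mathrm E)_2$ *$\mu(I)$ is attained and $\mathcal T(I,\mu(I))$ meets $[0,T)$;*

$(\mathrm E)_3$ *$I=J$, $\mu(J)=+\infty$, the least speed $z(s)$ of Lemma 7 exists and is a point of lower semicontinuity of $f(s,\cdot)$ for a.e. $s\in J$, and $\int_Jds/z(s)=T$.*

*If* (P) *is solvable, it has a minimizer with finitely many monotone pieces.*

*Proof.* (*Necessity*). Let $v$ be a minimizer with range $I=[r_1,r_2]$ and skeleton $\theta$. By Theorem 8, $W(I)=\inf F$. Condition (S) gives $(\mathrm E)_3$. So we may assume (DBR), with $c=\mu(I)$ unless $v'>0$ a.e. By Lemma 6, $\theta$ is a $c$-profile.

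• *First case: $I=I_r$ for some $r$.* If $\tau(\theta)=T$, then $(\mathrm E)_1$ holds. If $\tau(\theta)<T$, then $c=\mu(I)$. By (A), either $|\{v'=0\}|>0$ or some regular level has at least three crossings.

In the first situation $\mu(I)$ is attained, by $(\mathrm{DBR})_2$. In the second, Lemma 2 and the intermediate value theorem give an interval $U\subset I\cap O$ around that level, all of whose points have at least three preimages. Then $q(\cdot,c)=0$ a.e. on $U$, by $(\mathrm{DBR})_3$. Select one upward and one downward crossing of a.e. level of $U$. By (10) and (A), the corresponding values of $1/|v'|$ are summable selections of $\Theta$. So $\mu(I)$ is attained again, and $(\mathrm E)_2$ holds.

• *Second case: $r_1<\alpha$ and $r_2>\beta$.* Here $c=\mu(I)$. Suppose $\mu(I_{r_2})=c$, the other possibility being symmetric. Lemma 3 ii), applied to the restriction of $\theta$ to $I_{r_2}$, gives
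$$D_I(c)=\inf F\le D_{I_{r_2}}(c)=D_I(c)-\int_{r_1}^\alpha q(s,c)\,ds.$$
By (3), $q(\cdot,c)=0$ a.e. on $U:=(r_1,\alpha)$. Since $\theta$ realizes the infima defining $p_\pm$, it follows that $\kappa\le c$ a.e. on $U$. Hence $\mu(I_{r_1})=c$, and this value is attained. By (6), $r_1$ is a minimum point. The restriction of $\theta$ to $I_{r_1}$ has duration less than $T$, so $(\mathrm E)_2$ holds for $I_{r_1}$.

(*Sufficiency*). By Theorem 5, $W(I)=\inf F<+\infty$. Under $(\mathrm E)_1$, a $c$-profile of duration $T$ generates a trajectory of cost $D_I(c)\le W(I)$.

Under $(\mathrm E)_2$, put $m:=\mu(I)$ and take an $m$-profile $\theta$ with $\delta:=T-\tau(\theta)>0$. There is a closed arc in $I$ of duration $\delta$ and cost at most $m\delta$, either constant or given by Lemma 3 i). Insert it into the arc generated by $\theta$. The resulting trajectory costs at most $e(\theta)+m\delta=D_I(m)\le W(I)$.

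Under $(\mathrm E)_3$, the function $1/z(s)$ is a profile of duration $T$ and cost $W(J)$, by Lemma 7.

All these minimizers have finitely many monotone pieces. □

*Remark 3.* In the setting of [17], the criterion says that the minimum exists if and only if $T\in\mathcal T(J,c)$ for some $c\le\mu(J)$, or $\mathcal T(J,\mu(J))$ meets $[0,T)$. Unlike [17, Theorem 12], this needs neither the continuity of $f^{**}$ nor assumption (17) of that paper. It applies directly to nonconvex $f$ and leaves no borderline value of $c$ undecided.

We now apply Theorem 11 under a growth condition with no uniformity in $s$. Put $L_\pm(s):=\liminf_{z\to+\infty}f(s,\pm z)/z$ and
$$\lambda_\pm(s):=\inf_{z>0}\big(f(s,\pm z)-L_\pm(s)z\big),$$
with $\lambda_\pm(s):=-\infty$ if $L_\pm(s)=+\infty$. For real-valued convex integrands, $\lambda_+$ is the function $\lambda$ of [17].

**Theorem 12.** *Assume* (H) *and the following:*

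a) *for a.e. $s$, $f(s,\cdot)$ is lower semicontinuous and $f(s,0)\le\kappa(s)$; moreover, $f$ is finite and jointly lower semicontinuous at every point of $\mathbb R\times\{0\}$;*

b) *for some $\gamma\in[-\infty,+\infty)$ we have $\lambda_\pm(s)\le\gamma$ for a.e. $s$ and $\gamma<f(s,0)$ for all $s$;*

c) *either $\gamma=-\infty$, or $\mathcal T(J,c)$ meets $[0,T]$ for some $c\in(\gamma,\mu(J))$;*

d) (P) *has a uniformly bounded minimizing sequence.*

*Then* (P) *has a minimizer that changes direction at most once.*

The inequality in a) holds if $f(s,0)=f^{**}(s,0)$. Condition c) corresponds to the limitation on the mean slope in [17, (18)].

*Proof.* By a), $\mu(I)=\min_If(\cdot,0)$ for every $I$.

*Step 1: choice of the interval.* We show that $r\mapsto W(I_r)$ is lower semicontinuous. Let $r_n\to r$ with $W(I_{r_n})\le M<+\infty$. Fatou's lemma, with $c=-1$, shows that $I_r$ is accessible. If $c<\mu(I_r)$, then $c<\mu(I_{r_n})$ for large $n$. So (3), (5) and Fatou's lemma give $D_{I_r}(c)\le M$. Since $D_{I_r}(c)-cT$ is nonincreasing, the bound extends to $c=\mu(I_r)$. Thus $W(I_r)\le M$.

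By d), Lemma 2, (6) and (8), this function has a bounded minimizing sequence. Its minimum points therefore form a nonempty closed set. Choose one, $r$, at least distance from $J$, and put $I:=I_r$ and $m:=\mu(I)>\gamma$.

*Step 2: existence of $c$-profiles for $\gamma<c<m$.* Let $c<c'<m$. By a) and compactness, $f>c'$ on $I\times[-\varepsilon,\varepsilon]$ for some $\varepsilon>0$. Hence $p(\cdot,c)\ge-|c|/\varepsilon$, and $p(\cdot,c)$ is summable on $X_I$.

For a.e. $(s,\pm)\in X_I$, the function $z\mapsto(f(s,\pm z)-c)/z$ is lower semicontinuous and tends to $+\infty$ as $z\to0^+$. By b), its infimum is less than its lower limit $L_\pm(s)$ at infinity. So the infimum is attained. Fix a selection $\theta_c$ of $\Theta(\cdot,c)$ for each $c\in(\gamma,m)$. The definition of $p$ gives
$$(c'-c)\theta_c\le p(\cdot,c)-p(\cdot,c')\le(c'-c)\theta_{c'}\quad\text{a.e.}\qquad(\gamma<c<c'<m).$$
Thus each $\theta_c$ is summable, hence a $c$-profile, and $\theta_c\le\theta_{c'}$ a.e.

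*Step 3: we can arrange that $\tau(\theta_c)\le T$ for some $c\in(\gamma,m)$.* If $I=J$ and $\gamma>-\infty$, take as $\theta_c$ the profile provided by c). If $I=J$ and $\gamma=-\infty$, take a profile $\theta$ with $\tau(\theta)<T$ (Lemma 4). For $c<0$ we have $|c|\tau(\theta_c)\le e(\theta)+|c|\tau(\theta)$, so any sufficiently negative $c$ works.

Let $I\ne J$, and suppose that $\tau(\theta_c)>T$ for some $c\in(\gamma,m)$. Take $r'$ slightly closer to $J$ than $r$, so that the restriction of $\theta_c$ to $I':=I_{r'}$ has duration $\tau'>T$. For $c'\ge c$, Lemma 1 i) gives
$$D_{I'}(c')\le D_{I'}(c)+(c'-c)(T-\tau')\le D_{I'}(c).$$
For $c'\le c$, (5) gives $D_{I'}(c')\le W(I)$. Hence $W(I')\le W(I)$, contrary to the choice of $r$.

*Step 4: conclusion.* Let $\bar c:=\sup\{c\in(\gamma,m):\tau(\theta_c)\le T\}$. Take a nondecreasing sequence $c_n\to\bar c$ with $\tau(\theta_{c_n})\le T$. The profiles $\theta_{c_n}$ increase a.e. to a function with integral at most $T$. By lower semicontinuity we can pass to the limit in
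$$\ell(x,\theta_{c_n})-c_n\theta_{c_n}\le\ell(x,\eta)-c_n\eta\qquad(\eta>0),$$
so the limit function is a $\bar c$-profile. If $\bar c=m$, then $(\mathrm E)_1$ or $(\mathrm E)_2$ holds.

If $\bar c<m$, take $c_n\in(\bar c,m)$ decreasing to $\bar c$. The profiles $\theta_{c_n}\ge\theta_{\bar c}$ decrease to a $\bar c$-profile, whose duration is at least $T$ by dominated convergence. Lemma 10 then gives $T\in\mathcal T(I,\bar c)$.

In both cases Theorem 11 applies. Since $f(\cdot,0)$ takes the value $m$ in $I$, the closed arc in its proof can be taken constant. □

**Example 4.** Let $f(s,z)=|z|+h(s)|z|^{\rho(s)}+g(s)$, where $h>0$ and $\rho>1$ are real Borel functions and $g\ge0$ is real and lower semicontinuous. Conditions a)–c) hold with $\gamma=-\infty$, and d) follows from $\int|v'|\le F(v)$. So the minimum exists whenever the infimum is finite. This includes the case in which $h$ and $\rho-1$ have essential infimum zero on every interval.

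**Example 5.** Return to Example 1 with $T>4$. For $r<1$ we have $W(I_r)\ge T$, while for $r\ge1$
$$W(I_r)=\sup_{c\le0}\big\{cT+4\sqrt{1-c}+4(r-1)\sqrt{-c}\big\}.$$
This equals $4$ at $r=1$, exceeds $4$ for $r>1$, and tends to $4$ as $r\to1^+$. Since $\mathcal T(I_1,0)=\{2\}$, condition $(\mathrm E)_2$ holds. A minimizer goes to $1$ with unit speed, waits, and returns. If the single value $g(1)$ is changed to $1$, then $W(I_1)\ge T$, while $W(I_r)$ is unchanged for $r\ne1$. The infimum is still $4$, but it is not attained.

**Example 6.** For $f(s,z)=(z^2-1)^2+\operatorname{dist}(s,[0,1])^2$ and $\alpha=\beta=0$, the minimum is $0$ and every minimizer has at least $T$ monotone pieces. So the number of pieces in Theorem 11 has no universal bound.

## 5. Proofs of lemmas

*Proof of Lemma 1.* A profile satisfies $0\le p(x,-1)\le\ell(x,\theta)+\theta$. Conversely, if $p(\cdot,-1)$ is summable, any selection with $\ell(x,\theta)+\theta<p(x,-1)+1$ is a profile.

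Fix a profile $\theta_0$. Since $p(x,c)\le\ell(x,\theta_0)-c\theta_0$, the positive part of $p(\cdot,c)$ is summable. The inequality $\le$ in i) is clear. For the opposite one, select $\eta_n$ with
$$\ell(x,\eta_n)-c\eta_n<\max\{p(x,c),-n\}+1/n.$$
The function equal to $\eta_n$ where $\eta_n+\ell(x,\eta_n)\le k$, and to $\theta_0$ elsewhere, is a profile. Integrate over $Y$, let $k\to\infty$ by dominated convergence, and then let $n\to\infty$ by monotone convergence.

If $\theta_1,\theta_2$ are profiles, so is the function equal to $\theta_1$ on a measurable set and to $\theta_2$ elsewhere. Thus ii) follows from (L), applied to $(\theta_1-\theta_2,\ \ell(\cdot,\theta_1)-\ell(\cdot,\theta_2))$.

Finally, let $\eta>0$ be summable on an interval. Its primitive has positive derivative a.e., so it has an absolutely continuous inverse (see [17, proof of Lemma 2]). This inverse is an increasing arc of duration $\int\eta$ and, by (A), of cost $\int\ell_+(s,\eta)\,ds$. Reversing time gives a decreasing arc of cost $\int\ell_-(s,\eta)\,ds$. For $I=[r_1,r_2]$, join such arcs along $\alpha\to r_1\to r_2\to\beta$. This proves iii). □

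*Proof of Lemma 2.* By (A), $\tau(\theta)\le T$, $e(\theta)\le F(v)$, and
$$G(s):=\sum_{t\in v^{-1}(s)}\frac{f(s,v'(t))+1}{|v'(t)|}$$
is summable. If a regular level is crossed in both directions, so are all nearby regular levels. At these, $0\le p_\pm(\cdot,-1)\le G$. So the level lies in $O$.

Let $c\le\mu(I)$, and let $R(s)$ be the sum of $(f(s,v'(t))-c)/|v'(t)|$ over the crossings of $s$ not selected in the skeleton. By (A),
$$F(v)-cT=\int_{\{v'=0\}}(f(v,0)-c)\,dt+\int_IR(s)\,ds+\int_{X_I}(\ell(x,\theta)-c\theta)\,dx.\tag{13}$$
The first integrand is nonnegative by (2). The unselected crossings of $s$ form $n(s)$ pairs of opposite directions. If $n(s)=0$, then $R(s)=0$. If $n(s)\ge1$, then $s\in O$, and by (3)
$$R(s)\ge n(s)\,q(s,c)\ge0\quad\text{for a.e. such }s.\tag{14}$$
This proves (7).

If $v'>0$ a.e., each level of $J$ has exactly one preimage, and (A) gives the stated equalities. Otherwise $\tau_J(\theta)\le|\{v'>0\}|<T$. If $|\{v'=0\}|>0$, then $f(\cdot,0)$ is finite somewhere in $I$. If $|\{v'<0\}|>0$, then a set of levels of positive measure is crossed downward, hence in both directions, so $|I\cap O|>0$. In either case $\mu(I)<+\infty$. □

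*Proof of Lemma 3.* i) The arc $s_0\to\sigma\to s_0$ generated by $\eta_\pm$ costs at most $c$ times its duration. This duration is continuous in $\sigma$, vanishes at $s_0$, and is positive at $s_1$. For a large integer $N$, choose $\sigma$ so that it equals $\delta/N$, and repeat the arc $N$ times.

ii) Put $m:=\mu(I)$. We first claim that, for $c>m$ and $\delta>0$, there is a closed arc in $I$ of duration $\delta$ and cost at most $c\delta$. If $f(s,0)<c$ for some $s\in I$, take a constant.

Otherwise $\kappa<c$ on a subset of positive measure of some compact interval $U\subset I\cap O$. Both $p_\pm(\cdot,-1)$ are summable on $U$. So we can choose $\eta_\pm>0$ on $U$ with $\eta_\pm$ and $\ell_\pm(\cdot,\eta_\pm)$ summable. Where $\kappa<c$, select a pair for which the quotient in (1) is less than $c$. Substitute it for $(\eta_+,\eta_-)$ on a set of positive measure where the pair is bounded. Then
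$$\phi:=\ell_+(\cdot,\eta_+)+\ell_-(\cdot,\eta_-)-c(\eta_++\eta_-)$$
is summable on $U$ and negative on a set of positive measure. Take a Lebesgue point $s_0$ in the interior of $U$ with $\phi(s_0)<0$. Part i) applies on a small interval $[s_0,s_1]$, which proves the claim.

If $\tau(\theta)=T$, the assertion follows from Lemma 1 iii). If $\tau(\theta)<T$, insert a closed arc as above, of duration $T-\tau(\theta)$, into the arc generated by $\theta$, and let $c\downarrow m$.

If $\tau(\theta)>T$, shrink $I$ continuously to $J$. The duration of the restriction of $\theta$ varies continuously from $\tau(\theta)$ to $\tau_J(\theta)\le T$, so it equals $T$ on some $I'\in\mathcal I$. The discarded part consists of both directions over $I\setminus I'$. By (3), its cost is at least $m(\tau(\theta)-T)$. The restriction therefore generates a trajectory of cost at most $\tilde F_I(\theta)$. □

*Proof of Lemma 4.* i) If some trajectory of finite cost does not satisfy $v'>0$ a.e., restrict its skeleton to $J$ and use Lemma 2. Otherwise, (H) gives two distinct trajectories of finite cost with $v'>0$ a.e. Their skeletons are the derivatives of their absolutely continuous inverses, so they differ on a set of positive measure. Both have duration $T$. Their pointwise minimum and maximum are the required profiles.

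ii) Let $k(y)$ be the infimum in the statement with $T$ replaced by $y\in\mathbb R$. The function $k$ is nonnegative, and it is convex by Lemma 1 ii). By i) and the hypothesis, it is finite near $T$, so it has a subgradient $c$ at $T$. If $m<+\infty$, then $k(y)\le k(T)+m(y-T)$ for $y>T$. Hence $c\le m$ in all cases. Every profile on $J$ satisfies
$$e(\theta)\ge k(\tau(\theta))\ge k(T)+c(\tau(\theta)-T),$$
so $D_J(c)\ge k(T)$ by Lemma 1 i). The same lemma gives $D_J(c')\le k(T)$ for every $c'\le m$. □

*Proof of Lemma 6.* By (13) and (14), $F(v)=D_I(c)$ holds if and only if $f(v,0)=c$ a.e. on $\{v'=0\}$, $\theta$ is a $c$-profile, and $R=0$ a.e. For a.e. $s$ with $n(s)\ge1$, the numbers $p_\pm(s,c)$ are finite. So $R(s)=0$ holds exactly when $q(s,c)=0$ and each unselected crossing realizes the corresponding infimum $p_\pm(s,c)$. A regular level has $n(s)\ge1$ exactly when it has at least three preimages. By (10) and (A), these conditions together are (DBR). □

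*Proof of Lemma 7.* Put $\bar\theta:=1/z$. Since $\int_J\bar\theta=T$ and $\ell_+(s,\eta)=+\infty$ for $\eta>\bar\theta(s)$,
$$D_J(c)=\int_J\ \inf_{0<\eta\le\bar\theta(s)}\big[\ell_+(s,\eta)+c(\bar\theta(s)-\eta)\big]\,ds.$$
The integrand is nondecreasing in $c$ and nonnegative for $c\ge0$. Because $\ell_+\ge0$, it tends as $c\to+\infty$ to
$$\min\Big\{\ell_+(s,\bar\theta(s)),\ \liminf_{\eta\uparrow\bar\theta(s)}\ell_+(s,\eta)\Big\}.$$
By monotone convergence, $W(J)$ is the integral of this minimum. Being finite, it equals $\int_J\ell_+(s,\bar\theta)\,ds$ if and only if $\ell_+(s,\cdot)$ is lower semicontinuous at $\bar\theta(s)$ for a.e. $s$. This is the stated condition on $f$. □

*Proof of Lemma 10.* A summable selection satisfies $0\le\ell(x,\theta)=p(x,c)+c\theta$, so it has finite cost by Lemma 1 i). The conditions for $\mathcal T(I,c)\neq\emptyset$ are clearly necessary. If they hold, selections with $\theta<\theta^-+\varepsilon$ show that $\mathcal T(I,c)$ is nonempty, with infimum $\int\theta^-$.

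For the supremum, take selections $\eta_n>\min\{\theta^+,n\}-1/n$. Use $\eta_n$ on $\{\eta_n\le k\}$ and a fixed summable selection elsewhere, and let first $k$ and then $n$ tend to infinity. This gives $\sup\mathcal T(I,c)=\int\theta^+$. The set is convex by (L), as in Lemma 1 ii). Finally, a selection has the same finite integral as $\theta^\pm$ if and only if it coincides with $\theta^\pm$ a.e. □
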